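\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Characterization of stabilizability under control constraints by one-sided observability inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tr\'elat, Wang and Xu proved that, in Hilbert spaces and for a bounded control operator, exponential stabilizability amounts to a weak observability inequality. We extend their theorem to controls confined to an arbitrary bounded set containing $0$, possibly with empty interior. The support function of the set replaces the norm of the observation. If the set is closed and convex, the inequality is equivalent to local exponential stabilization by a static, globally Lipschitz, positively homogeneous feedback, and it determines the best decay rate. The stabilization is global for closed convex conic constraints. For nonconvex sets we obtain an event-triggered feedback. We then show that the best rate is the larger of two numbers: the best rate for the symmetrized constraint, and a threshold given by a test on real spectral parameters. This test is stationary for eventually norm continuous semigroups. A Klein--Gordon equation shows that the stationary test does not suffice in general.
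\end{abstract}

\section{Introduction and main results}
Throughout, $X$ and $U$ are real Hilbert spaces (complex spaces are viewed as real ones), $A$ is the generator of a $C_0$ semigroup $(S(t))_{t\geq0}$ on $X$, and $B\in L(U,X)$. We study the constrained system
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t),\qquad u(t)\in\Gamma,
\end{equation}
where $\Gamma\subset U$ is bounded and contains $0$. The origin need not be interior to $\Gamma$, so that nonnegative, pointwise bounded, on-off and sparse controls are all covered.

Without constraint, Tr\'elat, Wang and Xu \cite{TWX} proved that a stabilizing feedback $K\in L(X,U)$ exists exactly when
\begin{equation}\label{twx}
\|S(T)^*\psi\|\leq C\|B^*S(T-\cdot)^*\psi\|_{L^2(0,T;U)}+\alpha\|\psi\|\qquad\forall\psi\in X
\end{equation}
holds for some $\alpha\in(0,1)$ and $T,C>0$. They also identified the best decay rate as the infimum of the corresponding quotients $\ln\alpha/T$. Their theorem has been extended to complete stabilizability, admissible control operators and periodic systems in \cite{LWXY}, and to open-loop stabilizability in Banach spaces in \cite{EGST}. It led to explicit feedback laws for groups in \cite{MWY}, and a frequency-domain counterpart is studied in \cite{KWY}. In these works the control is free. Under a sign constraint the only linear feedback is $K=0$, and the Riccati theory used in \cite{TWX} is not available.

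Constrained systems are well understood in finite dimension. Brammer \cite{Brammer} discovered the role of the real eigenvectors of $A^*$ for positive controls. Stabilization under convex constraints, by means of convex Lyapunov functions and duality, is treated by Smirnov \cite{Smirnov} and Goebel \cite{Goebel}. In infinite dimension, the closest results that we know concern open-loop controllability: see Korobov and Son \cite{KS}, Pighin and Zuazua \cite{PZ} for waves, and especially Pouchol, Tr\'elat and Zhang \cite{PTZ}, who characterize reachability under conic constraints with support functions.

We prove here that the theorem of \cite{TWX} holds for every $\Gamma$, once the norm of $U$ in \eqref{twx} is replaced with the support function of $\Gamma$ and nonlinear feedbacks are allowed. We then compute what the lack of symmetry of $\Gamma$ costs in decay rate. No compactness, spectral decomposition or interior point is assumed. To our knowledge both results are new in infinite dimension.

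The duality step adapts the arguments of \cite{TWX,EGST,PTZ}. The main work lies in two other steps: the construction of a control Lyapunov function with Lipschitz gradient, although the natural value function can be nondifferentiable (Remark \ref{rem_kink}), and the passage from two-sided to one-sided observations (Lemma \ref{lem_discrete}).

\subsection{Statement of the main results}
We write $y(t;y_0,u)=S(t)y_0+L_tu$ for the mild solution, where $L_tu=\int_0^tS(t-s)Bu(s)\,ds$. We fix $R>0$ such that $\|v\|\leq R$ on $\Gamma$, and we use the following notions.
\begin{itemize}
\item The \emph{support function} of $\Gamma$ is $\sigma(q)=\sup_{v\in\Gamma}\langle q,v\rangle$. It is nonnegative, sublinear and $R$-Lipschitz, but in general not even.

\item If $\Gamma$ is closed and convex, its \emph{gauge} is $j(u)=\inf\{s>0\mid u\in s\Gamma\}\in[0,+\infty]$. It is convex, lower semicontinuous and positively homogeneous, and $\Gamma=\{j\leq1\}$. When $j(u)$ is finite, $\|u\|\leq Rj(u)$ and $\langle q,u\rangle\leq\sigma(q)j(u)$.

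\item For such a set, a \emph{$\Gamma$-feedback} is a globally Lipschitz map $K:X\to U$ that satisfies $K(sx)=sK(x)$ for $s\geq0$ and sends some ball centered at $0$ into $\Gamma$. The equation $\dot y=Ay+BK(y)$ then has unique global mild solutions. Let $\omega_K$ be the infimum of those $\omega\in\R$ for which, with some $M$, all these solutions satisfy $\|y(t)\|\leq Me^{\omega t}\|y(0)\|$ for $t\geq0$. The \emph{best rate under the constraint} is
$$
\omega^*_\Gamma=\inf\{\omega_K\mid K\text{ is a $\Gamma$-feedback}\}\in[-\infty,+\infty).
$$
\end{itemize}
If $\omega_K<0$, the constraint holds at all times for small initial data, so $K$ stabilizes \eqref{syst} locally.

A constraint $u(t)\in\cC$, with $\cC$ a closed convex cone, is handled by taking for $\Gamma$ the intersection of $\cC$ with the closed unit ball. Then $\sigma(q)=\|\Pi_\cC q\|$, where $\Pi_\cC$ is the projection onto $\cC$, and $j$ is the norm on $\cC$ and $+\infty$ elsewhere. In this case a $\Gamma$-feedback maps all of $X$ into $\cC$, and the stabilization is global. For nonnegative controls in an $L^2$ space, $\Pi_\cC q$ is the positive part $q_+$.

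\paragraph{Characterization of stabilizability under a convex constraint.}

\begin{theorem}\label{thm_convex}
Let $\Gamma$ be bounded, closed and convex, with $0\in\Gamma$. Let $(p,p')$ be $(2,2)$ or $(1,\infty)$. Then {\rm(i)--(iv)} below are equivalent.
\begin{itemize}
\item[\rm(i)] Some $\Gamma$-feedback $K$ satisfies $\omega_K<0$.
\item[\rm(ii)] Each $y_0$ in some neighborhood of $0$ admits a measurable control $u$ with values in $\Gamma$ such that $y(\cdot;y_0,u)\in L^2(0,+\infty;X)$.
\item[\rm(iii)] For some (equivalently, every) $\alpha\in(0,1)$, one can find $T>0$ and $C\geq0$ such that each $y_0\in X$ admits $u\in L^2(0,T;U)$ with
\begin{equation}\label{steer}
\|y(T;y_0,u)\|\leq\alpha\|y_0\|,\qquad\|j(u)\|_{L^{p'}(0,T)}\leq C\|y_0\|.
\end{equation}
\item[\rm(iv)] For some (equivalently, every) $\alpha\in(0,1)$, one can find $T>0$ and $C\geq0$ such that
\begin{equation}\label{obs}
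\|S(T)^*\psi\|\leq C\big\|\sigma\big(B^*S(T-\cdot)^*\psi\big)\big\|_{L^p(0,T)}+\alpha\|\psi\|\qquad\forall\psi\in X.
\end{equation}
\end{itemize}
For given $\alpha$ and $T$, the same constants $C$ work in {\rm(iii)} and {\rm(iv)}. Whether or not these properties hold,
\begin{equation}\label{rate}
\omega^*_\Gamma=\inf\Big\{\frac{\ln\alpha}{T}\ \Big|\ \alpha>0,\ T>0,\ \eqref{obs}\text{ holds for some }C\Big\}.
\end{equation}
If $\Gamma$ is the unit ball of $U$, then $\omega^*_\Gamma$ is also the infimum of $\omega_K$ over $K\in L(X,U)$.
\end{theorem}

The main theorem of \cite{TWX} is the case where $p=2$ and $\Gamma$ is the unit ball.

\paragraph{Characterization of stabilizability under an arbitrary constraint.}
Without convexity one cannot ask for a continuous feedback, as the case of a finite set $\Gamma$ shows. We use sampling with a relative threshold, in the spirit of \cite{CLSS,Tabuada}.

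An \emph{event-triggered feedback} consists of a map $\kappa:X\setminus\{0\}\to\Gamma$ and a number $\eta\in(0,1)$. Starting from $t_0=0$, one applies the constant control $\kappa(y(t_k))$ on $[t_k,t_{k+1})$, where $t_{k+1}\in(t_k,+\infty]$ is the first time after $t_k$ at which
$$
\|y(t)-y(t_k)\|=\eta\|y(t_k)\|.
$$
If $t_k\to t_*<+\infty$, then $y$ is continuous up to $t_*$ because the control is bounded, and this forces $y(t_*)=0$. Once the state is $0$, one applies $u=0$. Each initial state thus generates a unique trajectory on $[0,+\infty)$.

\begin{theorem}\label{thm_nonconvex}
Let $\Gamma$ be bounded, with $0\in\Gamma$, and let $p\in\{1,2\}$. The two properties below are equivalent.
\begin{itemize}
\item Inequality \eqref{obs} holds for some $\alpha\in(0,1)$, $T>0$ and $C\geq0$.
\item There are an event-triggered feedback, $M,r>0$ and $\omega<0$ such that $\|y(t)\|\leq Me^{\omega t}\|y_0\|$ whenever $t\geq0$ and $\|y_0\|\leq r$.
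\end{itemize}
When they hold, the infimum of the achievable $\omega$ is the right-hand side of \eqref{rate}.
\end{theorem}

Since $\Gamma$ and its closed convex hull have the same support function, nonconvexity does not affect the best decay rate.

\paragraph{Characterization of the best rate by a test on real parameters.}
Given $\tau>0$ and $\lambda\in\R$, we say that the \emph{$\tau$-periodic test} holds at $\lambda$ if, for some $C$,
\begin{equation}\label{test}
\|\psi\|\leq C\Big(\|S(\tau)^*\psi-e^{\lambda\tau}\psi\|+\int_0^\tau\sigma(B^*S(t)^*\psi)\,dt\Big)\qquad\forall\psi\in X.
\end{equation}
We say that the \emph{stationary test} holds at $\lambda$ if, for some $C$,
\begin{equation}\label{test0}
\|\psi\|\leq C\big(\|A^*\psi-\lambda\psi\|+\sigma(B^*\psi)\big)\qquad\forall\psi\in D(A^*).
\end{equation}
Let $\lambda_\tau(\Gamma)$ and $\lambda_0(\Gamma)$ be the suprema of the real numbers at which \eqref{test} and \eqref{test0} respectively fail, with $\sup\emptyset=-\infty$.

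If $\Gamma$ is closed and convex, it is weakly compact. The symmetric set $\Gamma-\Gamma$ is then bounded, closed and convex too, and its support function is $\sigma(q)+\sigma(-q)$.

\begin{theorem}\label{thm_real}
Let $\Gamma$ be bounded, closed and convex, with $0\in\Gamma$. For every $\tau>0$,
\begin{equation}\label{maxformula}
\omega^*_\Gamma=\max\big(\omega^*_{\Gamma-\Gamma},\,\lambda_\tau(\Gamma)\big).
\end{equation}
If $t\mapsto S(t)$ is norm continuous for large $t$, then \eqref{maxformula} also holds for $\tau=0$.
\end{theorem}

\begin{remark}[Generating cones]\label{rem_cone}
Suppose that $\Gamma$ comes from a closed convex cone with $\cC-\cC=U$, as for nonnegative controls. Then $\Gamma-\Gamma$ is absorbing, so it is a neighborhood of $0$ by Baire's theorem. By \eqref{rate}, $\omega^*_{\Gamma-\Gamma}$ is the unconstrained best rate. The whole effect of the constraint is therefore contained in $\lambda_\tau(\Gamma)$. In particular, if some $S(\tau)$ has no spectrum in $(0,+\infty)$, the constraint does not change the best rate. In finite dimension, \eqref{test0} is Brammer's condition on real eigenvectors \cite{Brammer}.
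\end{remark}

\begin{remark}[Regularity of the feedback]
Lipschitz continuity cannot be improved to differentiability. Assume that $\Gamma$ lies in a closed convex cone $\cC$ with $\cC\cap(-\cC)=\{0\}$. If $K$ takes its values in $\cC$, vanishes at $0$ and is Fr\'echet differentiable there, then $K'(0)=0$. If small closed-loop solutions satisfy $\|y(t)\|\leq Me^{\omega t}\|y_0\|$, letting $y_0\to0$ in Duhamel's formula gives $\|S(t)\|\leq Me^{\omega t}$. Such a feedback thus does no better than $K=0$.
\end{remark}

\subsection{Two examples}
In both examples $U$ is an $L^2$ space and $\Gamma=\{u\geq0,\ \|u\|\leq1\}$, so that $\sigma(q)=\|q_+\|$.

\paragraph{Heaters and coolers on the line.}
Let $I_+\subset(0,\pi)$ and $I_-\subset(\pi,2\pi)$ be nonempty open intervals. Let $g$ equal $\pm1$ on $I_\pm+2\pi\mathbb Z$ and $0$ elsewhere. For $a\in\R$, consider in $X=U=L^2(\R)$ the equation
$$
y_t=y_{xx}+ay+g(x)u,\qquad u\geq0.
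$$
Its spectrum $(-\infty,a]$ is continuous. \emph{The best rate is exactly $\omega^*_\Gamma=a-1$, whatever the sizes of $I_\pm$. In particular, the system is stabilizable under the constraint if and only if $a<1$.}

Indeed, the heat equation on $\R$ is null controllable from every thick set, and so from every nonempty periodic open set \cite{EV,WWZZ}. Hence \eqref{twx} holds with $\alpha=0$, and $\omega^*_{\Gamma-\Gamma}=-\infty$. The semigroup is analytic, so by Theorem \ref{thm_real} it remains to show that $\lambda_0(\Gamma)=a-1$.

The stationary test holds for $\lambda>a$. It fails at $\lambda=a-1$, as shown by $\psi_n(x)=-n^{-1/2}\chi(x/n)\sin x$ with $0\leq\chi\in C_c^\infty(\R)$, $\chi\neq0$.

Let now $\lambda=a-k^2$ with $0\leq k<1$, and let $J=(0,2\pi m)$ with an integer $m>1/(1-k)$. A nonzero solution of $\psi''+k^2\psi=0$ has at most $2km+1$ zeros in $J$. If it satisfied $g\psi\leq0$ on $J$, it would have at least $2m-1>2km+1$ zeros. No such solution exists, and compactness of the embedding $H^2(J)\subset L^2(J)$ gives
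$$
\|\psi\|_{L^2(J)}^2\leq C\big(\|\psi''+k^2\psi\|^2_{L^2(J)}+\|(g\psi)_+\|_{L^2(J)}^2\big)\qquad\forall\psi\in H^2(J).
$$
Summing over the translates of $J$ by $2\pi m\mathbb Z$ yields \eqref{test0}.

\paragraph{Waves driven by a nonnegative force.}
Let $\Sigma$ be a smooth, closed, connected Riemannian manifold and let $O\subset\Sigma$ be open. Consider
$$
y_{tt}-\triangle y+y=\mathbf 1_Ou,\qquad u\geq0,
$$
with $X=H^1(\Sigma)\times L^2(\Sigma)$ and $U=L^2(\Sigma)$. Assume that, for some $T_0$, every geodesic of length $T_0$ meets $O$. The unconstrained system is then exactly controllable \cite{RT,BLR}, so $\omega^*_{\Gamma-\Gamma}=-\infty$. Since $A$ is skew-adjoint and invertible, $\lambda_0(\Gamma)=-\infty$ as well. Nevertheless the outcome depends on the geometry.
\begin{itemize}
\item \emph{If $\Sigma$ is the unit sphere of $\R^3$, then $\omega^*_\Gamma=-\infty$.}
\item \emph{If the fundamental group of $\Sigma$ is infinite, then $\omega^*_\Gamma=0$, even for $O=\Sigma$.} Thus \eqref{maxformula} can fail for $\tau=0$.
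\end{itemize}
In both proofs we use that $B^*S(t)^*\psi=\mathbf 1_Ov(t)$, where $v$ is the time derivative of a finite energy solution of the free equation. The map $\psi\mapsto(v(0),v_t(0))$ is an isometry of $X$ onto $L^2\times H^{-1}$.

On the sphere the frequencies are $\sqrt{k(k+1)+1}=k+\frac12+O(1/k)$, so $S(2\pi)+\mathrm{id}$ is compact. The $2\pi$-periodic test holds for $\lambda\neq0$ by unitarity. If it failed at $0$ along unit vectors $\psi_n$, then $2\psi_n=(S(2\pi)^*+\mathrm{id})\psi_n+o(1)$ would have a convergent subsequence. The limit would give a nonzero $2\pi$-periodic solution with $v\leq0$ on $\R\times O$. As $v$ has zero mean in time, it would vanish on $\R\times O$, contradicting unconstrained observability. Hence $\lambda_{2\pi}(\Gamma)=-\infty$ and Theorem \ref{thm_real} applies.

In the second case we use a classical progressing wave. The universal cover of $\Sigma$ is complete and noncompact, so it contains a unit speed minimizing ray $\gamma$. The distance $r$ to $\gamma(0)$ is smooth near $\gamma((0,+\infty))$, where $|\nabla r|=1$. Fix $T>0$ and solve
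$$
2a_t+2\nabla r\cdot\nabla a+(\triangle r)a=0
$$
with a smooth datum $a(0,\cdot)\geq0$ that is positive at $\gamma(1)$. If its support is small enough, then on $[0,T]$ the solution $a$ is nonnegative and compactly supported in the region where $r$ is smooth. Take $0\leq f\in C_c^\infty(\R)$, $f\neq0$, and $f_n(s)=\sqrt n\,f(ns)$. Then
$$
(\partial_t^2-\triangle+1)\big(a\,f_n(r-t-1)\big)=f_n(r-t-1)\,(\partial_t^2-\triangle+1)a.
$$
Summing $-a\,f_n(r-t-1)$ over the deck transformations gives functions $w_n\leq0$ on $[0,T]\times\Sigma$ with $\liminf\|w_n(0)\|_{L^2}>0$. Their residuals are bounded in $L^2(\Sigma)$ and tend to $0$ in $L^1(\Sigma)$, uniformly in $t$. They therefore tend to $0$ in $L^1(0,T;H^{-1})$. By the energy estimate, the free solutions $v_n$ with the Cauchy data of $w_n$ satisfy $v_n-w_n\to0$ in $C^0([0,T];L^2)$. Thus $(v_n)_+\to0$ in $L^2((0,T)\times\Sigma)$. Since $S(T)$ is unitary, \eqref{obs} fails for every $\alpha<1$ and holds for $\alpha=1$. By \eqref{rate}, $\omega^*_\Gamma=0$.

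\subsection{Extensions and open problems}
\paragraph{Admissible control operators.}
In this paragraph $B$ may be unbounded, but it is admissible: each $L_T$ is bounded from $L^2(0,T;U)$ to $X$ (see \cite{TW}). Already without constraint, the feedback obtained in \cite{LWXY} is defined only on part of $X$, and the closed loop is described by a semigroup. The following counterpart for cones is proved in Appendix \ref{app}.

\begin{theorem}\label{thm_adm}
Let $B$ be admissible and let $\cC\subset U$ be a closed convex cone. The two properties below are equivalent.
\begin{itemize}
\item For some $\alpha\in(0,1)$ and $T,C>0$,
$$\|S(T)^*\psi\|\leq C\|\Pi_\cC L_T^*\psi\|_{L^2(0,T;U)}+\alpha\|\psi\|\qquad\forall\psi\in X.$$
\item There are a set $D\subset X$, a map $K:D\to\cC$, a semigroup $(\Phi(t))_{t\geq0}$ of continuous positively homogeneous maps of $X$, and constants $M>0>\omega$ with the following property. For each $y_0\in X$, the function $y(t)=\Phi(t)y_0$ lies in $D$ for almost every $t$, it is the trajectory produced by the control $u=K(y)\in L^2(0,+\infty;U)$, and
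$$\|y(t)\|+\|u\|_{L^2(t,+\infty;U)}\leq Me^{\omega t}\|y_0\|\qquad\forall t\geq0.$$
\end{itemize}
\end{theorem}

Here we claim neither that $K$ is continuous nor that the closed-loop equation has no other solution.

\paragraph{Banach spaces.}
The Hilbert structure is used in an essential way in Proposition \ref{prop_lyap}. We do not know whether \eqref{obs} yields a continuous static feedback in every Banach space.

\paragraph{One-sided geometric conditions.}
The second example suggests that a ray must not only meet $O$, but that wave fronts must also change sign along it, for instance at conjugate points. We leave open the search for a geometric condition equivalent to \eqref{obs} for waves.

\section{Proofs}
Except in Section \ref{sec_nonconvex}, the set $\Gamma$ is closed and convex.

\subsection{Duality arguments and open-loop controls}

\begin{lemma}\label{lem_dual}
Let $\alpha,T>0$, $C\geq0$ and $p\in\{1,2\}$. Inequality \eqref{obs} holds if and only if each $y_0\in X$ admits $u\in L^2(0,T;U)$ satisfying \eqref{steer}.
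\end{lemma}

\begin{proof}
The set $\mathcal U=\{u\in L^2(0,T;U)\mid\|j(u)\|_{L^{p'}}\leq C\}$ is convex and bounded. It is closed, by Fatou's lemma and the lower semicontinuity of $j$. Hence it is weakly compact. For $q\in L^2(0,T;U)$ we have
$$
\sup_{u\in\mathcal U}\int_0^T\langle q,u\rangle\,dt=C\|\sigma(q)\|_{L^p}.
$$
H\"older's inequality gives $\leq$. Both sides are continuous in $q$, so it suffices to prove $\geq$ for a step function $q$ with $\sigma(q)\not\equiv0$. Choose a step function $v$ with values in $\Gamma$ and $\langle q,v\rangle\geq\sigma(q)-\varepsilon$. Take $u=Cv$ if $p=1$ and $u=C\sigma(q)v/\|\sigma(q)\|_{L^2}$ if $p=2$, and let $\varepsilon\to0$.

The set $Z=\{e-L_Tu\mid\|e\|\leq\alpha,\ u\in\mathcal U\}$ is therefore convex and weakly compact, with support function $\psi\mapsto\alpha\|\psi\|+C\|\sigma(-L_T^*\psi)\|_{L^p}$. By homogeneity, \eqref{steer} can be achieved for all $y_0$ if and only if $S(T)$ maps the unit ball into $Z$. By the Hahn--Banach theorem, this means that $\|S(T)^*\psi\|$ is bounded above by the support function of $Z$. Changing $\psi$ into $-\psi$ gives \eqref{obs}.
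\end{proof}

\begin{lemma}\label{lem_p}
The infimum in \eqref{rate} is the same for $p=1$ and $p=2$.
\end{lemma}

\begin{proof}
Let $f=\sigma(B^*S(T-\cdot)^*\psi)$, so that $\|f\|_{L^\infty}\leq c_T\|\psi\|$. For every $\varepsilon>0$,
$$
\|f\|_{L^1}\leq\sqrt T\|f\|_{L^2},\qquad\|f\|_{L^2}\leq\varepsilon\|\psi\|+\frac{c_T}{4\varepsilon}\|f\|_{L^1}.
$$
One can thus change $p$ in \eqref{obs} at the price of an arbitrarily small increase of $\alpha$.
\end{proof}

\begin{lemma}\label{lem_nec}
Let $\omega>\omega^*_\Gamma$. There is $M>0$ such that, for every $T>0$, inequality \eqref{obs} holds with $p=1$, $\alpha=Me^{\omega T}$ and some $C$.
\end{lemma}

\begin{proof}
Take a $\Gamma$-feedback whose trajectories satisfy $\|y(t)\|\leq Me^{\omega t}\|y_0\|$. By homogeneity, $j(K(x))\leq c\|x\|$ for some $c$. Apply Lemma \ref{lem_dual} with $u=K(y)$.
\end{proof}

The next lemma is the concatenation argument of \cite{TWX}.

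\begin{lemma}\label{lem_iter}
Let $\alpha\in(0,1)$, $T_0>0$ and $C\geq0$. Assume that each $x\in X$ can be steered to a point of norm at most $\alpha\|x\|$, in some time belonging to $[T_0,2T_0]$, by a control with $j(u)\leq C\|x\|$ almost everywhere. Then there are $M,\gamma>0$ such that each $y_0\in X$ admits a control with
\begin{equation}\label{openloop}
\|y(t;y_0,u)\|+j(u(t))\leq Me^{-\gamma t}\|y_0\|\qquad\forall t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Apply the assumption repeatedly, modifying the controls on null sets. Step number $k\geq0$ starts from a state of norm at most $\alpha^k\|y_0\|$ and ends no later than $2T_0(k+1)$. During this step, $\|y\|+j(u)\leq c\,\alpha^k\|y_0\|$ by Duhamel's formula, with $c$ independent of $k$ and $y_0$. The steps cover $[0,+\infty)$.
\end{proof}

\begin{lemma}\label{lem_baire}
In Theorem \ref{thm_convex}, {\rm(ii)} implies {\rm(iii)} for every $\alpha\in(0,1)$.
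\end{lemma}

\begin{proof}
Let $E_n$ be the set of initial states for which some $\Gamma$-valued control gives $\|y\|_{L^2(0,+\infty;X)}\leq n$. It is convex. It is also closed: the $\Gamma$-valued controls form a weakly compact subset of $L^2((0,+\infty),e^{-t}dt;U)$, convergence of the initial states and weak convergence of the controls imply weak convergence of each $y(t)$, and Fatou's lemma applies.

By (ii) and Baire's theorem, some $E_n\cap(-E_n)$ has an interior point. Being convex and symmetric, it contains a closed ball of radius $r>0$ centered at $0$. By scaling, each $x$ admits a control with $j(u)\leq\|x\|/r$ and $\|y\|_{L^2}\leq n\|x\|/r$. For $T_0=4n^2/r^2$, there is then $t\in[T_0,2T_0]$ with $\|y(t)\|\leq\|x\|/2$. Lemma \ref{lem_iter} gives \eqref{openloop}, and (iii) follows by taking $T$ large.
\end{proof}

\subsection{Construction of a Lipschitz feedback}
For $u,q\in U$, set
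$$
c(u)=\tfrac12j(u)^2+\tfrac12\|u\|^2,\qquad H(q)=\sup_{u\in U}\big(\langle q,u\rangle-c(u)\big).
$$
The cost $\frac12j^2$ is that of \cite{PTZ}, and the second term makes it strongly convex. We have
\begin{equation}\label{Hbound}
0\leq H(q)\leq\tfrac12\sigma(q)^2,
\end{equation}
so the convex function $H$ is continuous. The supremum is attained only at the minimizer $P(q)$ of $u\mapsto j(u)^2+\|u-q\|^2$. As a proximal map, $P$ is $1$-Lipschitz (see \cite{BC}). It is positively homogeneous, and comparison with $u=0$ gives $j(P(q))\leq\|q\|$.

\subsubsection{A smooth control Lyapunov function}

\begin{proposition}\label{prop_lyap}
Assume that \eqref{obs} holds with $p=1$ for some $\alpha,T>0$, and let $\omega>\ln\alpha/T$. There are $m>0$ and a convex, Fr\'echet differentiable function $V$ on $X$, positively homogeneous of degree $2$, with globally Lipschitz gradient, such that $0\leq V(x)\leq m\|x\|^2$ and
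\begin{equation}\label{HJ}
\limsup_{h\to0^+}\frac{V(S(h)x)-V(x)}h\leq2\omega V(x)-\frac14\|x\|^2+H(Q(x))\qquad\forall x\in X,
\end{equation}
where $Q=-B^*\nabla V$. If $\Gamma$ is the unit ball, then $\nabla V$ is linear.
\end{proposition}

The idea is to add a fictitious control that acts on the whole state and is very expensive. It makes the value function smooth, while its contribution to the Hamilton--Jacobi inequality is small enough to be absorbed. This is a dynamic analogue of the regularization by inf-convolution in \cite{CLSS}. For convex Hamilton--Jacobi theory in Hilbert spaces, see \cite{BDP}.

\begin{proof}
The semigroup $e^{-\omega t}S(t)$ satisfies \eqref{obs} with $\alpha e^{-\omega T}<1$ in place of $\alpha$ and another constant $C$. For $V$ homogeneous of degree $2$ we have $V(S(h)x)=e^{2\omega h}V(e^{-\omega h}S(h)x)$. We may therefore assume that $\omega=0$ and $\alpha<1$.

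Given $\nu>0$, define
\begin{equation}\label{defV}
V(x)=\inf\int_0^{+\infty}\Big(\frac12\|y\|^2+c(u)+\frac\nu2\|w\|^2\Big)\,dt.
\end{equation}
The infimum is over $(u,w)\in L^2(0,+\infty;U\times X)$, and $y$ is the mild solution of
$$
\dot y=Ay+Bu+w,\qquad y(0)=x.
$$
The function $V$ is convex and positively homogeneous of degree $2$. Lemmas \ref{lem_dual} and \ref{lem_iter} provide controls satisfying \eqref{openloop}. Using them with $w=0$ gives $V(x)\leq m\|x\|^2$, where $m>0$ \emph{does not depend on $\nu$}. In particular $V$ is continuous. We now fix $\nu=32m^2$.

\smallskip\noindent\emph{Step 1: smoothness.}
Choose $\beta$ larger than the growth bound of $S$. For $\xi\in X$, the function $z(t)=e^{-\beta t}S(t)\xi$ solves $\dot z=Az-\beta z$. If $(y,u,w)$ is a trajectory of finite cost starting from $x$, then $(y\pm z,u,w\mp\beta z)$ are trajectories starting from $x\pm\xi$. The sum of their costs is twice that of $(y,u,w)$, plus $(1+\nu\beta^2)\|z\|_{L^2}^2$. Hence, for some $c_1$,
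$$
V(x+\xi)+V(x-\xi)-2V(x)\leq c_1\|\xi\|^2.
$$
If $\pi$ is a subgradient of $V$ at $x$, then $V(x-\xi)\geq V(x)-\langle\pi,\xi\rangle$, and so
$$
0\leq V(x+\xi)-V(x)-\langle\pi,\xi\rangle\leq c_1\|\xi\|^2.
$$
Thus $V$ is Fr\'echet differentiable. For a convex function on a Hilbert space, this estimate implies that the gradient is $2c_1$-Lipschitz \cite[Theorem 18.15]{BC}.

Moreover, $\langle\nabla V(x),\xi\rangle\leq V(x+\xi)\leq4m\|x\|^2$ when $\|\xi\|=\|x\|$, and $\nabla V(0)=0$. Therefore $\|\nabla V(x)\|\leq4m\|x\|$, and
\begin{equation}\label{absorb}
\frac1{2\nu}\|\nabla V(x)\|^2\leq\frac14\|x\|^2.
\end{equation}

\smallskip\noindent\emph{Step 2: the differential inequality.}
Fix $x$. For $h\in(0,1)$, choose a trajectory $(y,u,w)$ from $x$ whose cost is at most $V(x)+h^2$. The $L^2$ norms of $u$ and $w$ are bounded independently of $h$, so $\sup_{[0,h]}\|y-x\|\to0$ as $h\to0$. Splitting the cost at time $h$ gives
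$$
V(x)+h^2\geq\int_0^h\Big(\frac12\|y\|^2+c(u)+\frac\nu2\|w\|^2\Big)\,ds+V(y(h)).
$$
Set $\pi_h(s)=S(h-s)^*\nabla V(S(h)x)$. By convexity and Duhamel's formula,
$$
V(y(h))\geq V(S(h)x)+\int_0^h\langle\pi_h(s),Bu(s)+w(s)\rangle\,ds.
$$
Combining the two inequalities and minimizing pointwise in $u(s)$ and $w(s)$, we get
$$
V(S(h)x)-V(x)\leq h^2+\int_0^h\Big(-\frac12\|y(s)\|^2+H(-B^*\pi_h(s))+\frac1{2\nu}\|\pi_h(s)\|^2\Big)\,ds.
$$
The adjoint semigroup is strongly continuous, so $\sup_{[0,h]}\|\pi_h-\nabla V(x)\|\to0$. Dividing by $h$ and using \eqref{absorb} gives \eqref{HJ}.

Finally, if $\Gamma$ is the unit ball, the cost in \eqref{defV} is a quadratic form on the vector space of square integrable trajectories. Its infimum $V$ inherits the parallelogram identity, so $\nabla V$ is linear.
\end{proof}

\begin{remark}\label{rem_kink}
The control $w$ cannot be omitted, even in dimension three. Take $\Gamma=[0,1]$ and, on $\R\times\mathbb C$,
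$$
\dot x=-x+u,\qquad\dot\zeta=(2+i)\zeta+u.
$$
This system satisfies the Kalman condition and its only real eigenvalue is $-1$, so it is stabilizable under the constraint by Theorem \ref{thm_real}. Let $V_\infty$ be defined by \eqref{defV} with $w=0$. A control of finite cost from $(1,\zeta_0)$ is nonnegative and satisfies $\zeta_0=-\int_0^\infty e^{-(2+i)t}u\,dt$. Hence
$$
\frac12\int_0^\infty x^2\,dt\geq\frac14+\frac12\int_0^\infty e^{-t}u\,dt\geq\frac14+\frac12|\zeta_0|.
$$
Since $V_\infty(1,0)=\frac14$, the function $V_\infty$ is not differentiable at $(1,0)$.
\end{remark}

\subsubsection{Proof of Theorem \ref{thm_convex}}
We start with two facts that will also serve for Theorem \ref{thm_nonconvex}. Let $V$ and $\omega$ be as in Proposition \ref{prop_lyap}.

First, if a control $u$ is right-continuous at $t$, then $y(t+h)=S(h)y(t)+hBu(t)+o(h)$ as $h\to0^+$. Since $V$ is $C^1$, inequality \eqref{HJ} bounds the upper right Dini derivative at $t$:
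\begin{equation}\label{dini}
D^+V(y)\leq2\omega V(y)-\frac14\|y\|^2+H(Q(y))-\langle Q(y),u\rangle.
\end{equation}

Second, suppose that, for some $t\geq0$,
\begin{equation}\label{datko}
\int_0^te^{-2\omega s}\|y(s)\|^2ds\leq8m\|y_0\|^2,\qquad\|y(t)\|\leq M_1\|y(s)\|\quad\forall s\in[(t-1)_+,t].
\end{equation}
Then
\begin{equation}\label{decay}
\|y(t)\|\leq Me^{\omega t}\|y_0\|,\qquad M=M_1e^{|\omega|}\max(1,\sqrt{8m}).
\end{equation}
Indeed, take $s=0$ if $t\leq1$, and otherwise average the squared second inequality over $s\in[t-1,t]$. This argument, of the kind used by Datko \cite{Datko}, does not need $V$ to be coercive.

Now set
$$
K(x)=P(Q(x))=P(-B^*\nabla V(x)).
$$
This map is globally Lipschitz and positively homogeneous, and $j(K(x))\leq\|Q(x)\|$. It is therefore a $\Gamma$-feedback. For $u=K(y)$, the last two terms of \eqref{dini} add up to $-c(u)\leq0$. The continuous function
$$
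t\mapsto e^{-2\omega t}V(y(t))+\frac14\int_0^te^{-2\omega s}\|y(s)\|^2ds
$$
has a nonpositive upper right Dini derivative everywhere, so it is nonincreasing. This gives the first inequality of \eqref{datko}. The second one follows from Gronwall's lemma, because $K$ has linear growth. Hence $\omega_K\leq\omega$. When $\Gamma$ is the unit ball, $P(q)=q/2$ and $K$ is linear.

We have shown that $\omega^*_\Gamma$ is at most the infimum in \eqref{rate} for $p=1$. Letting $T\to+\infty$ in Lemma \ref{lem_nec} gives the reverse inequality, and Lemma \ref{lem_p} covers $p=2$. This proves \eqref{rate} and the assertion on linear feedbacks.

By \eqref{rate}, (iv) for some $\alpha$ implies (i). If (i) holds, small trajectories remain in the ball that $K$ maps into $\Gamma$, which gives (ii). By Lemma \ref{lem_baire}, (ii) implies (iii) for every $\alpha$. By Lemma \ref{lem_dual}, (iii) and (iv) are equivalent with the same constants. \qed

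\subsection{Nonconvex constraints: proof of Theorem \ref{thm_nonconvex}}\label{sec_nonconvex}
We apply the previous results to the closed convex hull of $\Gamma$. Let $\bar\omega$ be the right-hand side of \eqref{rate}.

Suppose that an event-triggered feedback achieves the rate $\omega<0$. Rescale its trajectories issued from the sphere $\|y_0\|=r$. By Lemma \ref{lem_dual}, inequality \eqref{obs} holds with $\alpha=Me^{\omega T}$ for every $T$. Hence $\bar\omega\leq\omega<0$.

Conversely, let $\bar\omega<\omega<0$, and take $V$ from Proposition \ref{prop_lyap}. Choose $b\geq1$ such that $x\mapsto\langle Q(x),v\rangle$ is $b$-Lipschitz for every $v\in\Gamma$. Then $\sigma\circ Q$ is $b$-Lipschitz and vanishes at $0$. Set $\eta=1/(16b)$ and $\rho=1/(8b^2)$. For $x\neq0$, we define $\kappa(x)$ and examine the points $x'$ with $\|x'-x\|\leq\eta\|x\|$. These satisfy $\frac{15}{16}\|x\|\leq\|x'\|\leq\frac{17}{16}\|x\|$.
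\begin{itemize}
\item If $\sigma(Q(x))\leq\|x\|/4$, set $\kappa(x)=0$. Then $\sigma(Q(x'))\leq\frac5{16}\|x\|\leq\frac13\|x'\|$, and \eqref{Hbound} gives $H(Q(x'))\leq\frac18\|x'\|^2$.
\item Otherwise, choose $\kappa(x)\in\Gamma$ with $\langle Q(x),\kappa(x)\rangle\geq\|x\|/4$. Then $\langle Q(x'),\kappa(x)\rangle\geq\frac3{16}\|x\|\geq\frac18\|x'\|$. If $\|x'\|\leq\rho$, we also have $H(Q(x'))\leq\frac{b^2}2\|x'\|^2\leq\frac1{16}\|x'\|$.
\end{itemize}
Consider a trajectory of this feedback, and a time $t$ such that $\|y\|\leq\rho$ on $[0,t]$. On that interval, \eqref{dini} yields
$$
D^+V(y)\leq2\omega V(y)-\frac18\|y\|^2-\frac1{16}\|y\|\,\mathbf 1_{\{u\neq0\}}.
$$
We integrate on each holding interval and use the continuity of $V(y)$, including at $t_*$ if the switching times accumulate. This gives the first inequality of \eqref{datko}. Since $\omega<0$, it also gives
\begin{equation}\label{active}
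\int_s^t\|y(t')\|\,\mathbf 1_{\{u(t')\neq0\}}\,dt'\leq16m\|y(s)\|^2\qquad\forall s\in[0,t].
\end{equation}

To check the second inequality of \eqref{datko}, let $s\in[(t-1)_+,t]$ and $a=\|y(s)\|$. If $a=0$ then $y(t)=0$, so we may assume $\|y(t)\|>a>0$. Let $s'$ be the last time in $[s,t]$ at which $\|y\|=a$. Since $\|y\|\geq a$ on $[s',t]$, inequality \eqref{active} shows that the control is nonzero there during a total time at most $16ma$. Duhamel's formula on $[s',t]$ gives
$$
\|y(t)\|\leq M_1a,\qquad M_1=(1+16mR\|B\|)\sup_{0\leq h\leq1}\|S(h)\|.
$$
Thus \eqref{decay} holds as long as $\|y\|\leq\rho$. If $\|y_0\|\leq\rho/(2M)$, the trajectory can never reach the sphere of radius $\rho$, and \eqref{decay} holds for all times. \qed

\subsection{From two-sided to one-sided observations}
\subsubsection{A discrete lemma}
The mechanism behind Theorem \ref{thm_real} is that of Pringsheim's theorem: the growth of a sequence of constant sign is detected on the positive real axis. We need a quantitative version that uses no compactness.

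\begin{lemma}\label{lem_discrete}
Let $F\in L(X)$, and let $N:X\to[0,+\infty)$ be sublinear with $N(\psi)\leq b\|\psi\|$. Assume the following.
\begin{itemize}
\item[\rm(a)] There are $n\geq1$ and $C_0$ such that
$$\|F^n\psi\|\leq\frac14\|\psi\|+C_0\sum_{k=0}^{n-1}\big(N(F^k\psi)+N(-F^k\psi)\big)\qquad\forall\psi\in X.$$
\item[\rm(b)] For each real $\mu\geq1$ there is $C$ such that $\|\psi\|\leq C(\|F\psi-\mu\psi\|+N(\psi))$ for all $\psi\in X$.
\end{itemize}
Then there is $M$ such that, for all sufficiently large integers $\ell$,
$$
\|F^\ell\psi\|\leq M\Big(\|\psi\|+\sum_{k=0}^{\ell-1}N(F^k\psi)\Big)\qquad\forall\psi\in X.
$$
\end{lemma}

\begin{proof}
Let $\Lambda=\max(2,\|F\|)$. The inequality in (b) persists, with a doubled constant, for nearby values of $\mu$. It therefore holds with a single constant $C_1$ for all $\mu\in[1,\Lambda]$.

\smallskip\noindent\emph{Step 1: an estimate on a window.}
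We show that there are an integer $L\geq1$ and a constant $C_3$ with the following property. If $\mu\in[1,\Lambda]$ and $x_{-L},\dots,x_L\in X$ satisfy
$$
Fx_i=\mu x_{i+1}\quad(-L\leq i<L),\qquad\|x_i\|\leq2\|x_0\|\quad(|i|\leq L),
$$
then $\|x_0\|\leq C_3\cN$, where $\cN=\sum_{|i|\leq L}N(x_i)$.

Write $L=d+1$, where the integer $d\geq2n$ will be chosen later. With the Fej\'er weights $a_i=1-|i|/d$, set
$$
Y_+=\frac1d\sum_{i=1}^dx_i,\qquad Y_-=\frac1d\sum_{i=1-d}^0x_i,\qquad Z=\sum_{|i|<d}a_ix_i.
$$
All coefficients lie in $[0,1]$, so $N(Y_\pm)\leq\cN$ and $N(Z)\leq\cN$. Summation by parts gives
\begin{gather*}
(F-\mu)Y_+=\frac\mu d(x_{d+1}-x_1),\qquad(F-\mu)Y_-=\frac\mu d(x_1-x_{1-d}),\\
(F-\mu)Z=\mu(Y_+-Y_-).
\end{gather*}
Applying (b) to these three vectors, we obtain
\begin{equation}\label{YZ}
\|Y_\pm\|\leq C_1\Big(\frac{4\Lambda}d\|x_0\|+\cN\Big),\qquad\|Z\|\leq C_1\big(\Lambda\|Y_+\|+\Lambda\|Y_-\|+\cN\big).
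\end{equation}
For $-n\leq i\leq-1$ we have $a_i\geq\frac12$ and $-a_ix_i=-Z+\sum_{|k|<d,\,k\neq i}a_kx_k$. By sublinearity,
\begin{equation}\label{otherside}
N(-x_i)\leq2\big(b\|Z\|+\cN\big).
\end{equation}
Now apply (a) to $\psi=x_{-n}$, for which $F^k\psi=\mu^kx_{k-n}$, and divide by $\mu^n\geq1$. With \eqref{YZ} and \eqref{otherside}, this gives
$$
\|x_0\|\leq\frac12\|x_0\|+C_0\sum_{i=-n}^{-1}\big(N(x_i)+N(-x_i)\big)\leq\frac12\|x_0\|+C_2\Big(\frac{\|x_0\|}d+\cN\Big),
$$
where $C_2$ depends only on $C_0,C_1,n,b,\Lambda$. Choosing $d\geq\max(2n,4C_2)$ proves the claim with $C_3=4C_2$.

\smallskip\noindent\emph{Step 2: choice of the window.}
We use a slowly varying convex weight, as in Carleman estimates. Let $\varepsilon=(\ln2)/L^2$ and $L'=\lceil(\ln\Lambda)/\varepsilon\rceil$. Given $\ell\geq2L+L'+1$, put $\ell_0=\ell-L-L'-1$ and, for $k\geq0$,
$$
\theta_k=\min\big(\varepsilon(k-\ell_0)_+,\,\ln\Lambda\big),\qquad\varphi_k=\sum_{i=0}^{k-1}\theta_i,\qquad z_k=F^k\psi.
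$$
The sequence $e^{-\varphi_k}\|z_k\|$ is nonincreasing for $k\geq\ell_0+L'$. It therefore attains its maximum over all $k\geq0$ at some $k_0\leq\ell_0+L'$. Since $\varphi_{\ell_0}=0\leq\varphi_{k_0}$, we have $\|z_{\ell_0}\|\leq\|z_{k_0}\|$.

If $k_0<L$, then $\|z_{k_0}\|\leq\Lambda^L\|\psi\|$. If $k_0\geq L$, set $\mu=e^{\theta_{k_0}}\in[1,\Lambda]$ and $x_i=\mu^{-i}z_{k_0+i}$ for $|i|\leq L$. Maximality and the bound $|\theta_{k+1}-\theta_k|\leq\varepsilon$ give
$$
\|x_i\|\leq\exp\big(\varphi_{k_0+i}-\varphi_{k_0}-i\theta_{k_0}\big)\|x_0\|\leq e^{\varepsilon L^2}\|x_0\|=2\|x_0\|.
$$
Step 1 applies. As $k_0+L\leq\ell-1$, it yields $\|z_{k_0}\|\leq C_3\Lambda^L\sum_{k<\ell}N(z_k)$. In both cases,
$$
\|z_\ell\|\leq\Lambda^{L+L'+1}\|z_{\ell_0}\|\leq\Lambda^{2L+L'+1}\Big(\|\psi\|+C_3\sum_{k<\ell}N(z_k)\Big),
$$
and the constants do not depend on $\ell$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_real}}
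Fix $\tau>0$ and set $N(\psi)=\int_0^\tau\sigma(B^*S(t)^*\psi)\,dt$. For $p=1$ and $T=n\tau$, the observation term in \eqref{obs} is $\sum_{k<n}N(S(k\tau)^*\psi)$. For the set $\Gamma-\Gamma$, the same holds with $N(\psi)+N(-\psi)$ in place of $N(\psi)$.

\paragraph{Lower bound.}
Since $\Gamma\subset\Gamma-\Gamma$, we have $\omega^*_{\Gamma-\Gamma}\leq\omega^*_\Gamma$. Let $\lambda>\omega^*_\Gamma$ and $\mu=e^{\lambda\tau}$. By Lemma \ref{lem_nec}, for some $n$ and $C$,
$$
\|S(n\tau)^*\psi\|\leq\frac{\mu^n}2\|\psi\|+C\sum_{k<n}N(S(k\tau)^*\psi).
$$
For $k\leq n$, the norm of $S(k\tau)^*\psi-\mu^k\psi$ is at most a constant times $\|S(\tau)^*\psi-\mu\psi\|$. As $N$ is Lipschitz and positively homogeneous, \eqref{test} follows. Hence
\begin{equation}\label{lower}
\lambda_\tau(\Gamma)\leq\omega^*_\Gamma.
\end{equation}

\paragraph{Upper bound.}
Let $\omega>\max(\omega^*_{\Gamma-\Gamma},\lambda_\tau(\Gamma))$ and $F=e^{-\omega\tau}S(\tau)^*$. Apply Lemma \ref{lem_nec} to $\Gamma-\Gamma$, with a rate strictly between $\omega^*_{\Gamma-\Gamma}$ and $\omega$, and with $T=n\tau$ large. This gives assumption (a) of Lemma \ref{lem_discrete}. Assumption (b) is the test \eqref{test} at $\lambda=\omega+(\ln\mu)/\tau>\lambda_\tau(\Gamma)$.

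The lemma yields \eqref{obs} with $p=1$, $T=\ell\tau$ and $\alpha=Me^{\omega\ell\tau}$, for all large $\ell$. By \eqref{rate}, $\omega^*_\Gamma\leq\omega$. This proves \eqref{maxformula} for $\tau>0$.

\paragraph{The stationary test.}
If \eqref{test0} fails at $\lambda$ along unit vectors $\psi_n$, then $S(t)^*\psi_n-e^{\lambda t}\psi_n\to0$ uniformly on $[0,\tau]$, and \eqref{test} fails too. Hence $\lambda_0(\Gamma)\leq\lambda_\tau(\Gamma)$.

Assume now that $S$ is eventually norm continuous. It remains to show that \eqref{test0} implies \eqref{test} at every $\lambda>\omega^*_{\Gamma-\Gamma}$. If not, there are unit vectors $\psi_n$ such that $z_n(t)=e^{-\lambda t}S(t)^*\psi_n$ satisfies
$$
z_n(\tau)-z_n(0)\to0,\qquad\varepsilon_n:=\int_0^\tau\sigma(B^*z_n(t))\,dt\to0.
$$
The vector $Z_n=\int_0^\tau z_n\,dt$ belongs to $D(A^*)$, with $(A^*-\lambda)Z_n=z_n(\tau)-z_n(0)$ and $\sigma(B^*Z_n)\leq\varepsilon_n$. By \eqref{test0}, $Z_n\to0$. For each interval $I\subset[0,\tau]$, sublinearity then gives
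\begin{equation}\label{means}
\sigma\Big(-B^*\int_Iz_n\,dt\Big)\leq\sigma(-B^*Z_n)+\varepsilon_n\to0.
\end{equation}

Choose $k$ such that $S$ is norm continuous on $[k\tau,+\infty)$. On $[0,\tau]$, the functions $z_n(\cdot+k\tau)$ are equicontinuous, and $z_n-z_n(\cdot+k\tau)\to0$ uniformly. Given $\delta>0$, we can therefore split $[0,\tau]$ into finitely many intervals on each of which $z_n$ stays within $\delta$ of its mean, for all large $n$. With \eqref{means}, this gives
$$
\limsup_{n\to\infty}\int_0^\tau\sigma(-B^*z_n(t))\,dt\leq R\|B\|\tau\delta.
$$
Since $\delta$ is arbitrary, the $\tau$-periodic test for $\Gamma-\Gamma$ fails at $\lambda$. Applying \eqref{lower} to $\Gamma-\Gamma$ gives $\lambda\leq\omega^*_{\Gamma-\Gamma}$, a contradiction. \qed

\appendix
\section{Appendix: conic constraints with an admissible control operator}\label{app}
We prove Theorem \ref{thm_adm}. Let $\Gamma$ be the intersection of $\cC$ with the unit ball. For $p=2$, the proof of Lemma \ref{lem_dual} uses only that $L_T$ is bounded. So the second property of the theorem implies the first one.

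Conversely, assume the first property. Concatenating the controls given by Lemma \ref{lem_dual}, and using admissibility on each period, we find $m>0$ such that
$$
W(x):=\inf\Big\{\int_0^{+\infty}\big(\|y(t;x,u)\|^2+\|u(t)\|^2\big)\,dt\ \Big|\ u(t)\in\cC\text{ a.e.}\Big\}\leq m\|x\|^2.
$$
The pairs $(y,u)$ of finite cost from $x$ form a nonempty closed convex subset of $L^2(0,+\infty;X\times U)$. Let $\xi_x=(y_x,u_x)$ be its unique element of minimal norm. By uniqueness, $\xi_x$ is positively homogeneous in $x$, and $\xi_x(t+\cdot)=\xi_{y_x(t)}$. Hence $\Phi(t)x=y_x(t)$ defines a semigroup of positively homogeneous maps.

The function $W$ is convex and locally bounded, hence continuous. The parallelogram identity gives
$$
\|\xi_x-\xi_{x'}\|_{L^2}^2\leq2W(x)+2W(x')-4W\Big(\frac{x+x'}2\Big).
$$
Thus $x\mapsto u_x$ is continuous, and so is $\Phi(t):x\mapsto S(t)x+L_tu_x$.

Let $D$ be the set of $x$ for which the limit
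$$
K(x)=\lim_{h\to0^+}\frac1h\int_0^hu_x(s)\,ds
$$
exists. This limit belongs to $\cC$. At every Lebesgue point $t$ of $u_x$, we have $y_x(t)\in D$ and $K(y_x(t))=u_x(t)$.

Finally, let $E(t)=\int_t^{+\infty}(\|y_x\|^2+\|u_x\|^2)\,ds=W(y_x(t))$. Then $E\leq m\|y_x\|^2\leq-mE'$ almost everywhere, so $E(t)\leq me^{-t/m}\|x\|^2$. This is the required bound on the control. By admissibility, for $s\in[t,t+1]$,
$$
\|y_x(t+1)\|^2\leq c\big(\|y_x(s)\|^2+\|u_x\|^2_{L^2(t,t+1;U)}\big).
$$
Averaging in $s$ gives $\|y_x(t+1)\|^2\leq cE(t)$. Admissibility also bounds $\|y_x\|$ on $[0,1]$ by a constant times $\|x\|$. The second property follows, with $\omega=-1/(2m)$. \qed

\end{document}
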